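# A SHORT PROOF OF THE LAI–YING THEOREM ON STOCHASTIC INTEGRALS OF EMPIRICAL-TYPE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai and Ying obtained uniform almost sure approximations for the stochastic integrals that arise in censored regression, and for their increments in the slope parameter. Their proof rests on three chaining arguments. We give a self-contained proof whose only probabilistic step is one union bound over a finite grid, and that step does not involve the integrand. The proof needs no regularity of the censoring distributions, no moment condition, and no smoothness of the limiting integrand in the variable of integration.

*Key Words and Phrases:* Empirical processes, stochastic integrals, bounded variation, Koksma's inequality, censored regression.

## 1. INTRODUCTION

In the censored regression model, the responses

$$y_j=\beta x_j+e_j\qquad(j=1,2,\ldots)\tag{1.1}$$

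are seen only through $y_j\wedge t_j$ and $I\{y_j\le t_j\}$. We assume throughout that the $e_j$, which include the intercept, are i.i.d. with density $f$. The pairs $(x_j,t_j)$ of covariates and censoring variables are independent of one another and of $\{e_j\}$, and $|x_j|\le A$ for a constant $A>0$. Replacing $t_j$ by $t_j-\beta x_j$, we take $\beta=0$. Trial values $a,b$ of the slope always lie in a fixed interval $[-\rho,\rho]$.

The uncensored residuals at slope $b$ are counted by

$$I_j(b,s)=I\{e_j\le t_j\wedge(s+bx_j)\},\qquad L_n=\sum_{j=1}^n I_j,\qquad Y_n=\sum_{j=1}^n x_jI_j.\tag{1.2}$$

Linear rank statistics, and the logarithm of the Kaplan–Meier survival curve of the residuals, can be written in terms of the integrals

$$\int_{-\infty}^y U_n(b,s)\,dL_n(b,s),\qquad \int_{-\infty}^y U_n(b,s)\,dY_n(b,s).\tag{1.3}$$

Here integration is over $s$, and $U_n$ may depend on the whole sample. The main theorem of Lai and Ying [4, Theorem 2] approximates (1.3) by nonrandom integrals, uniformly in $b$ and $y$. It also shows that the error changes little between nearby slopes, which is the property needed for the asymptotic normality of slope estimators. Besides conditions on $f$ and $U_n$, they assume

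$$\sup_{b,s}\sum_{j=1}^nP\{s\le t_j-bx_j\le s+h\}=O(nh)\quad\text{as }n\to\infty,\ h\to0,\ nh\to\infty,\tag{1.4}$$

$$\sup_jE|e_j\wedge t_j|^r<\infty\quad\text{for some }r>0.\tag{1.5}$$

Their proof uses Theorem 1 and Lemmas 3 and 4 of [4], each obtained by adapting the chaining argument of Alexander [1]. Their Lemma 3 concerns an additional three-parameter process built from the integrand. The theory of the estimators was developed further in [5], [6] and [9]. Nan, Kalbfleisch and Yu [7] later treated rank estimating functions through Donsker classes, obtaining approximations in probability for i.i.d. data. We know of no other proof of the general almost sure theorem.

Our proof makes two changes. First, the theorem allows a factor $n^\varepsilon$, so the oscillations of $L_n$ and $Y_n$ can be controlled on a single grid, in the manner of Bahadur [2]. This is done in Section 2. Second, the additional process is unnecessary. If $|b-a|\le h$, then up to scaling $U_n(b,\cdot)-U_n(a,\cdot)$ has size $h$ and bounded variation. We cut the line into about $1/h$ intervals of equal expected mass and apply a deterministic inequality on each. The size of the integrand then cancels the number of intervals.

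Section 3 proves the theorem in this way, without (1.4) or (1.5). Section 4, which the proof does not use, treats the two risk-set processes that occur in the applications.

## 2. OSCILLATIONS OF EMPIRICAL-TYPE PROCESSES AND THEIR MEANS

Let $w_j=w(x_j)$, where $w$ is a Borel function with values in $[0,1]$, and put

$$Z_n=\sum_{j=1}^n w_jI_j,\qquad M_n=Z_n-EZ_n.$$

The choice $w=1$ gives $Z_n=L_n$. The choice $w(x)=(x+A)/(2A)$ gives $Y_n=2AZ_n-AL_n$. By linearity, it is therefore enough to study $Z_n$.

For points $p,q$ of $\Theta=[-\rho,\rho]\times[-\infty,\infty]$, define the pseudometric

$$d_n(p,q)=\sum_{j=1}^nE|I_j(p)-I_j(q)|.$$

Suppose that $f\le B$. Conditioning on $(x_j,t_j)$ gives, for real $s,t$,

$$d_n((b,s),(a,t))\le nB\,(A|b-a|+|s-t|).\tag{2.1}$$

Also $d_n((b,s),(b,t))=|EL_n(b,s)-EL_n(b,t)|$, and $EL_n(b,\cdot)$ is a continuous nondecreasing map from $[-\infty,\infty]$ into $[0,n]$. Hence for each $b$ and each integer $m\ge1$ there are nonrandom points $-\infty=s_0\le s_1\le\cdots\le s_m=\infty$ such that

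$$d_n((b,s),(b,t))\le n/m\quad\text{whenever }s,t\in[s_{k-1},s_k].\tag{2.2}$$

The following bound is of a familiar kind. Its proof combines a grid, monotonicity and an exponential moment, as in [2].

**LEMMA 1.** *Suppose that $f\le B$. There is a constant $C=C(A,B)$ such that, with probability 1, for all large $n$,*

$$|M_n(p)-M_n(q)|\le C\{1+d_n(p,q)\}^{1/2}\log n\quad\text{for all }p,q\in\Theta.\tag{2.3}$$

**Proof.** Fix $p,q$. Let $\lambda=\{1+d_n(p,q)\}^{-1/2}$ and $\eta_j=w_j\{I_j(p)-I_j(q)\}$. The $\eta_j$ are independent, $|\lambda\eta_j|\le1$, and $\sum E\eta_j^2\le d_n(p,q)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\lambda\eta_j}\le\exp(\lambda E\eta_j+\lambda^2E\eta_j^2)$. Thus $E\exp[\lambda\{M_n(p)-M_n(q)\}]\le e$. By Markov's inequality,

$$M_n(p)-M_n(q)\le6\{1+d_n(p,q)\}^{1/2}\log n\tag{2.4}$$

except with probability at most $en^{-6}$.

For each $c\in n^{-1}\mathbb Z\cap[-\rho,\rho]$, let $s_k(c)$ be the points in (2.2) for $b=c$ and $m=n$. Let $T_n$ consist of all the points $(c,s_k(c)\pm A/n)$. It has $O(n^2)$ elements, and hence $O(n^4)$ ordered pairs. By the Borel–Cantelli lemma, with probability 1, for all large $n$, (2.4) holds for all $p,q\in T_n$.

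Given $p=(b,s)\in\Theta$, choose $c$ with $|b-c|\le1/n$, and then $k$ with $s_{k-1}(c)\le s\le s_k(c)$. Put

$$p^-=(c,\,s_{k-1}(c)-A/n),\qquad p^+=(c,\,s_k(c)+A/n).$$

Then $I_j(p^-)\le I_j(p)\le I_j(p^+)$ for all $j$. By (2.1) and (2.2), $d_n(p^-,p^+)\le K:=1+2AB$. Since $0\le w_j\le1$, it follows that for all $p,q\in\Theta$,

$$M_n(p)-M_n(q)\le M_n(p^+)-M_n(q^-)+2K,\qquad d_n(p^+,q^-)\le d_n(p,q)+2K.$$

Apply (2.4) to $(p^+,q^-)$, and then interchange $p$ and $q$. ∎

Write $Z_b$, $\bar Z_b$ and $M_b$ for the finite (signed) measures on $\mathbb R$ with distribution functions $Z_n(b,\cdot)$, $EZ_n(b,\cdot)$ and $M_n(b,\cdot)$. The measure $\bar Z_b$ is nonnegative and has mass at most $n$. Its dependence on $b$ can be controlled for arbitrary censoring, because censoring at $t_j$ adds only one jump to $f$.

**LEMMA 2.** *Suppose that $f$ is absolutely continuous and $B=\int|f'|<\infty$. Then $f\le B$, and the total variation norm of $\bar Z_b-\bar Z_a$ is at most $2ABn|b-a|$.*

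**Proof.** Since $\inf f=0$, we have $f\le B$. Let $f_j(v)=f(v)I\{v\le t_j\}$. Conditioning on $(x_j,t_j)$ shows that $\bar Z_b$ has density $\sum_jE[w_jf_j(s+bx_j)]$. For every real $c$,

$$\int|f_j(v+c)-f_j(v)|\,dv\le\int|f(v+c)-f(v)|\,dv+|c|\sup f\le2B|c|.$$

Take $c=(b-a)x_j$, take expectations, and sum over $j$. ∎

## 3. APPROXIMATION OF STOCHASTIC INTEGRALS

For a function $g$ on $\mathbb R$, let $\|g\|=\sup|g|$, and let $V(g)$ be its total variation. Let $U_n(b,s)$ be random functions and $u_n(b,s)$ nonrandom Borel functions. Suppressing $n$, write

$$U_b=U_n(b,\cdot),\qquad u_b=u_n(b,\cdot),\qquad D_b=U_b-u_b.$$

We assume that there is $\xi\ge0$ such that, for every $0\le\gamma<1$ and $\varepsilon>0$:

(A1) $\ \sup_{|b-a|\le n^{-\gamma}}\|D_b-D_a\|=O(n^{-1/2-\gamma/2+\xi+\varepsilon})$ a.s.

(A2) $\ \sup_b\|D_b\|=O(n^{-1/2+\xi+\varepsilon})$ a.s.

(A3) $\ \sup_bV(U_b)=O(n^\xi)$ a.s.

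(A4′) $\ \sup_b\|u_b\|=O(n^\xi)$ and $\sup_{|b-a|\le n^{-\gamma}}\|u_b-u_a\|=O(n^{\xi-\gamma})$.

**THEOREM.** *In the model of Section 1, suppose that $f$ is absolutely continuous with $\int|f'|<\infty$, and that (A1)–(A3) and (A4′) hold. Define*

$$R_n(b,y)=\int_{-\infty}^yU_n(b,s)\,dL_n(b,s)-\int_{-\infty}^yu_n(b,s)\,dEL_n(b,s).\tag{3.1}$$

*Then, for every $0\le\gamma<1$ and $\varepsilon>0$,*

$$\sup_{|b-a|\le n^{-\gamma},\ y\in\mathbb R}|R_n(b,y)-R_n(a,y)|=O(n^{(1-\gamma)/2+\xi+\varepsilon})\quad\text{a.s.},\tag{3.2}$$

$$\sup_{|b|\le\rho,\ y\in\mathbb R}|R_n(b,y)|=O(n^{1/2+\xi+\varepsilon})\quad\text{a.s.}\tag{3.3}$$

*Both conclusions also hold with $Y_n$ in place of $L_n$.*

This contains Theorem 2 of [4]. The bounds (3.2) and (3.3) are the two established there, and (A1)–(A3) are the conditions used in that proof. The remaining hypotheses of [4] are stronger than ours:

- Its condition (A4) requires $\sup_b\|u_b\|=O(n^\xi)$. It also requires $|u_n(b,s)-u_n(a,t)|=O(n^\xi h)$ uniformly in $|b-a|+|s-t|\le h$, as $h\to0$ and $nh\to\infty$. Taking $s=t$ and $h=n^{-\gamma}$ gives (A4′) for $\gamma>0$. The case $\gamma=0$ follows from the bound on $\|u_b\|$.
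- It requires $f$ to be continuously differentiable with $\int\sup_{s\le t\le s+d}|f'(t)|\,ds<\infty$ for some $d>0$. This implies $\int|f'|<\infty$.
- It requires (1.4) and (1.5), which we do not assume.

The deterministic tool is an inequality of Koksma's type [3], applied on each interval of a partition. A closely related inequality, also used with a quantile partition, is the decoupling lemma of Radulović and Wegkamp [8, Lemma 10]. The form below needs no one-sided continuity of $g$.

**LEMMA 3.** *Let $\mu$ be a finite signed measure on $\mathbb R$, and let the intervals $J_1,\ldots,J_m$ partition $\mathbb R$. Suppose that $|\mu(J)|\le\Delta$ for every interval $J$ contained in some $J_k$, including single points. Then, for every $g$ of bounded variation and every $y$,*

$$\Big|\int_{-\infty}^yg\,d\mu\Big|\le\{m\|g\|+V(g)\}\,\Delta.\tag{3.4}$$

**Proof.** Let $J=J_k\cap(-\infty,y]$ be nonempty. On $J$, take the Jordan decomposition $g=c+g_1-g_2$. Here $c$ is the value of $g$ at the left endpoint of $J$, or its limit there if that endpoint is not in $J$. The $g_i$ are nonnegative and nondecreasing, and $\sup g_1+\sup g_2$ is the variation $V_J(g)$ of $g$ on $J$. Each set $\{s\in J:g_i(s)>v\}$ is an interval, so Fubini's theorem gives

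$$\Big|\int_Jg_i\,d\mu\Big|=\Big|\int_0^{\sup g_i}\mu\{s\in J:g_i(s)>v\}\,dv\Big|\le\Delta\sup g_i.$$

Hence $|\int_Jg\,d\mu|\le\{\|g\|+V_J(g)\}\Delta$. Sum over $k$. ∎

**Proof of the Theorem.** It suffices to prove (3.2) and (3.3) with $Z_n$ in place of $L_n$. Fix $\gamma$ and $\varepsilon$, and put $h=n^{-\gamma}$, so that $1/n\le h\le1$. Fix a sample point at which Lemma 1 and the required instances of (A1)–(A3) hold. The rest of the argument is deterministic. All integrals are over $(-\infty,y]$, and all bounds are uniform in $y$ and in $a,b$ with $|b-a|\le h$.

By (A2) with $\varepsilon=1/2$, (A3) and (A4′),

$$\|U_b\|+V(U_b)=O(n^\xi).\tag{3.5}$$

By (A1), (A4′) and the inequality $(h/n)^{1/2}\le h$,

$$\|U_b-U_a\|\le\|u_b-u_a\|+\|D_b-D_a\|=O(n^{\xi+\varepsilon}h).\tag{3.6}$$

Since $Z_b=M_b+\bar Z_b$,

$$R_n(b,y)=\int U_b\,dM_b+\int D_b\,d\bar Z_b.\tag{3.7}$$

The $M_b$-measure of an interval is a difference of values or left limits of $M_n(b,\cdot)$, so Lemma 1 bounds it. As $d_n\le n$, Lemma 3 applies to $M_b$ with $m=1$ and $\Delta=O(n^{1/2}\log n)$. By (3.5), the first integral in (3.7) is therefore $O(n^{1/2+\xi}\log n)$. The second is at most $n\|D_b\|=O(n^{1/2+\xi+\varepsilon})$ in absolute value. This proves (3.3).

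To prove (3.2), use (3.7) to write

$$\begin{aligned}R_n(b,y)-R_n(a,y)={}&\int(U_b-U_a)\,dM_b+\int U_a\,d(M_b-M_a)\\&+\int(D_b-D_a)\,d\bar Z_b+\int D_a\,d(\bar Z_b-\bar Z_a).\end{aligned}\tag{3.8}$$

Call these terms $Q_1,\ldots,Q_4$, and let $\omega=(nh)^{1/2}\log n$.

For $Q_1$, take $m=\lceil1/h\rceil$ and $J_k=(s_{k-1},s_k]\cap\mathbb R$, with the $s_k$ from (2.2). Since $n/m\le nh$, Lemma 1 gives $|M_b(J)|=O(\omega)$ for every interval $J$ contained in some $J_k$. Since $mh\le2$, Lemma 3 with (3.5) and (3.6) yields

$$|Q_1|\le\{m\|U_b-U_a\|+V(U_b)+V(U_a)\}\,O(\omega)=O(n^{\xi+\varepsilon}\omega).$$

For $Q_2$, Lemma 1 and (2.1) give $\sup_s|M_n(b,s)-M_n(a,s)|=O(\omega)$. So Lemma 3 applies to $M_b-M_a$ with $m=1$ and $\Delta=O(\omega)$, and by (3.5),

$$|Q_2|=O(n^\xi\omega).$$

Finally, by (A1), (A2) and Lemma 2,

$$|Q_3|\le n\|D_b-D_a\|=O(n^{\xi+\varepsilon}(nh)^{1/2}),\qquad|Q_4|\le2ABnh\|D_a\|=O(n^{\xi+\varepsilon}n^{1/2}h).$$

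As $h\le h^{1/2}$, all four terms are $O(n^{(1-\gamma)/2+\xi+\varepsilon}\log n)$. Since $\varepsilon$ is arbitrary, (3.2) follows. ∎

**Remark.** Identity (3.8) regroups the four-term decomposition of [4], and $Q_2,Q_3,Q_4$ have direct counterparts there. In place of $Q_1$, Lai and Ying have $\int(u_b-u_a)\,dM_b$. Its integrand is nonrandom but need not have bounded variation, and they treat it as a new empirical process indexed by $(a,b,y)$. Keeping the random integrand $U_b-U_a$ makes (A3) available. Its dependence on the data does no harm, because Lemma 3 holds path by path.

## 4. APPLICATIONS TO THE RISK-SET PROCESSES

The integrands of the rank statistics in [4, Section 4] also involve

$$\#_n(b,s)=\sum_{j=1}^nI\{e_j\wedge t_j\ge s+bx_j\},\qquad X_n(b,s)=\sum_{j=1}^nx_jI\{e_j\wedge t_j\ge s+bx_j\}.$$

To verify (A1) for these integrands, Lai and Ying use the almost sure oscillation bound (2.17) of their Theorem 1. The argument of Section 2 gives that bound too. It does not give their sharp exponential inequality (2.16), which is not needed for the Theorem or for the following result.

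**PROPOSITION.** *Suppose that $f\le B$ and that (1.4) holds. Let $W_n$ be any of $L_n,Y_n,\#_n,X_n$, centered at its mean. Then, for $0\le\gamma<1$,*

$$\sup_{|b-a|+|s-t|\le n^{-\gamma}}|W_n(b,s)-W_n(a,t)|=O(n^{(1-\gamma)/2}\log n)\quad\text{a.s.}$$

**Proof.** For $L_n$ and $Y_n$, combine Lemma 1 with (2.1). For the other two, redefine $I_j(b,s)=I\{e_j\wedge t_j<s+bx_j\}$, and define $Z_n$, $M_n$ and $d_n$ accordingly. Up to sign, $\#_n$ and $X_n$ have the same increments as $\sum I_j$ and $\sum x_jI_j$.

Let $\kappa_n\le n$ be the left side of (1.4) at $h=1/n$. If $\kappa_n\to\infty$ along a subsequence, then (1.4) with $h=\kappa_n^{1/2}/n$ gives $\kappa_n=O(\kappa_n^{1/2})$ along it, which is impossible. So $B'=B+\sup_n\kappa_n$ is finite, and

$$\sum_{j=1}^nP\{s\le(e_j\wedge t_j)-bx_j\le s+1/n\}\le B'\quad\text{for all }n,b,s.\tag{4.1}$$

If $I_j(b,s)\ne I_j(a,t)$, then $(e_j\wedge t_j)-bx_j$ lies within $A|b-a|+|s-t|$ of $s$. Hence

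$$d_n((b,s),(a,t))\le B'\{1+2n(A|b-a|+|s-t|)\}.\tag{4.2}$$

The function $\sum_jEI_j(c,\cdot)$ is nondecreasing, with limits $0$ and $n$. For $0<k<n$, let $s_k(c)$ be the least point of $n^{-1}\mathbb Z$ at which it is at least $k$, and put $s_0(c)=-\infty$ and $s_n(c)=\infty$. By (4.1), the function increases by at most $1+B'$ between consecutive points. With these points, the proof of Lemma 1 applies with $K=1+B'+2B'(1+2A)$. Thus (2.3) holds with a constant depending on $A$ and $B'$, and (4.2) completes the proof. ∎

## REFERENCES

[1] Alexander, K. S. (1984). Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12**, 1041–1067.

[2] Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37**, 577–580.

[3] Koksma, J. F. (1942/43). Een algemeene stelling uit de theorie der gelijkmatige verdeeling modulo 1. *Mathematica B (Zutphen)* **11**, 7–11.

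[4] Lai, T. L. and Ying, Z. (1987). Stochastic integrals of empirical-type processes with applications to censored regression. Technical Report No. 1, Department of Statistics, Stanford University. Published in *J. Multivariate Anal.* **27** (1988), 334–358. Numbering refers to the report.

[5] Lai, T. L. and Ying, Z. (1991). Rank regression methods for left-truncated and right-censored data. *Ann. Statist.* **19**, 531–556.

[6] Lai, T. L. and Ying, Z. (1991). Large sample theory of a modified Buckley–James estimator for regression analysis with censored data. *Ann. Statist.* **19**, 1370–1402.

[7] Nan, B., Kalbfleisch, J. D. and Yu, M. (2009). Asymptotic theory for the semiparametric accelerated failure time model with missing data. *Ann. Statist.* **37**, 2351–2376.

[8] Radulović, D. and Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.

[9] Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.* **21**, 76–99.
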